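\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newcommand{\tE}{\mathsf{E}}
\newcommand{\tM}{\mathsf{M}}
\newcommand{\tL}{\mathsf{L}}
\newcommand{\tF}{\mathsf{F}}

\title{\LARGE \bf A Square-Root Law for Strategy-Proof Intersection Control\\ Without Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much delay it costs to make an intersection strategy-proof without payments. There are $n$ vehicles (agents) in a fixed number of lanes, in a known order and without overtaking, and each agent privately knows its earliest possible and desired passing times. When all lanes conflict and share a following and a switching headway, we give a deterministic strategy-proof mechanism that loses $O(\sqrt n)$ time units per agent against the minimum-delay schedule in which nobody passes early. The loss is $O(1)$ if the two headways are equal. If switching takes longer and there are at least four lanes, every deterministic strategy-proof mechanism, and every lottery over such mechanisms, loses $\Omega(\sqrt n)$ per agent in the worst case. Furthermore, for any conflict graph, if agents can pass only a bounded time ahead of their desired times, a group strategy-proof mechanism comes within $O(\sqrt n)$ per agent of the least possible total deviation.
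\end{abstract}

\section{INTRODUCTION}

Reservation based intersection control \cite{Dresner} schedules vehicles according to the times they report, which gives them a reason to misreport. The usual remedy is money. Intersection auctions have been designed in \cite{Vasirani,Rey}. In \cite{Sakai}, the authors elicit desired passing times at a bottleneck approximately truthfully through tolls, and they show that their mechanism stays manipulable once the tolls are removed. The non-monetary scheme of \cite{Kosay} influences route choices rather than reported times. In \cite{Sayin}, Sayin, Lin, Shiraishi, and Ba\c{s}ar have asked for a payment-free mechanism under which agents reveal both their earliest possible and their desired passing times. They analyze the equilibria of a First-Come-First-Serve (FCFS) protocol for two agents and point to larger numbers of agents as the next step. Outside traffic control, \cite{Hougaard} studies the assignment of slots on a line axiomatically, and \cite{Charikar} gives a lower bound for truthful metric matching. In these two models the items are fixed in advance. At an intersection, however, the capacity depends on the passing order, since switching between lanes takes time \cite{Miculescu,Shared}.

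In this paper, we ask how close a strategy-proof manager can come to a manager who is simply told the truth, in the spirit of \cite{Procaccia}. The number of agents is arbitrary, both times are private, and there is no prior distribution. We are not aware of an earlier upper or lower bound for this problem. The loss turns out to be governed by the switching time. Strategy-proofness forces unnecessary switches, and each of them delays all the traffic that follows.

We prove the following for $n$ agents in a fixed number of lanes.
\begin{itemize}
\item With at least four mutually conflicting lanes and a switching headway above the following headway, every deterministic strategy-proof mechanism loses $\Omega(\sqrt n)$ per agent against the best schedule without early passing.
\item For mutually conflicting lanes with common headways, a simple mechanism attains this rate, and its loss is $O(1)$ when the two headways are equal. Its guarantee holds agent by agent. Hence it extends to all convex costs when desired times respect the lane order.
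\item For any conflict graph, if the gap between earliest and desired times is bounded, a group strategy-proof mechanism is within $O(\sqrt n)$ per agent of the least total deviation.
\end{itemize}

Section \ref{sec:prob} sets up the model. Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:mech} the matching mechanism. Section \ref{sec:general} treats general conflict graphs, and Section \ref{sec:conc} lists what remains open. The longer proofs are in the appendices.

\section{PROBLEM FORMULATION}\label{sec:prob}

Consider $n$ agents approaching an intersection in $k$ lanes. The manager knows the lane of each agent and the order within each lane. Times are nonnegative integers. Agent-$i$ has a private {\em type} $(\theta_{e,i},\theta_{d,i})$ with $\theta_{e,i}\le\theta_{d,i}$, consisting of its earliest possible and desired passing times. Passing at time $t_i$ costs it $c(|t_i-\theta_{d,i}|)$ if $t_i\ge\theta_{e,i}$, and $+\infty$ otherwise, where $c$ is strictly increasing. We call $|t_i-\theta_{d,i}|$ its {\em deviation}. Every profile $\theta$ of types is allowed. In particular, a slow agent may be ahead of faster ones.

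Until Section \ref{sec:general}, all lanes conflict. As in \cite{Shared}, there are a following headway $h$ and a switching headway $H$, here integers with $1\le h\le H$. A schedule $t$ is {\em safe} if
\begin{align*}
t_j-t_i&\ge h &&\text{when $j$ is behind $i$ in the same lane},\\
|t_j-t_i|&\ge H &&\text{when $i$ and $j$ are in different lanes}.
\end{align*}
The setting of \cite{Sayin} corresponds to $n=k=2$.

A {\em mechanism} maps reported types to a safe schedule in which nobody passes before its reported earliest time. It is deterministic and uses no payments. It is {\em strategy-proof} if no agent can lower its cost by misreporting, whatever the others report. This property does not depend on the choice of $c$.

Our benchmark is the least total delay under full information,
\begin{equation}\label{eq:D}
D(\theta):=\min\Big\{\sum_i (t_i-\theta_{d,i}) : t \text{ safe},\ t_i\ge\theta_{d,i}\ \forall i\Big\}.
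\end{equation}
The {\em loss} of a schedule $t$ is
\begin{equation}\label{eq:loss}
\frac1n\Big(\sum_i|t_i-\theta_{d,i}|-D(\theta)\Big).
\end{equation}
A mechanism may let agents pass early, although the benchmark does not.

\noindent
{\bf Remark 1.} {\em On unrestricted types, a benchmark with early passing is out of reach. Take one lane whose leader has type $(x,x)$ and whose other agents have type $(0,0)$. The leader receives some time $y\ge x$. By strategy-proofness, a leader of type $(0,y)$ also receives $y$. The total deviation is then at least $(n-1)y$, whereas sending this leader at time $0$ gives at most $y+n^2h$. The ratio of these bounds tends to $n-1$ as $x\to\infty$.}

\noindent
{\bf Remark 2.} {\em We do not build on the mechanism in Corollary 2 of \cite{Sayin}, because playing a full-information equilibrium on behalf of the agents need not be strategy-proof. In the notation there, let $\Delta=1$ and $\delta t=8$, with types $(0,10)$ and $(0,16)$. Table I of \cite{Sayin} lets the first agent pass at time $9$. By reporting $(10,10)$, it passes at time $10$.}

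\section{UNAVOIDABLE DELAY IN A STRATEGIC ENVIRONMENT}\label{sec:lower}

Let $k\ge4$ and $H>h$. In this section, we take $h$ as the unit of time and put $\sigma:=H/h-1>0$. Agent-$i$ {\em occupies} the interval $[t_i,t_i+1)$, and unoccupied time is {\em idle}. A {\em switch} is a pair of consecutive passages from different lanes. Each switch creates at least $\sigma$ idle time.

We build saturated traffic in $m$ stages of length $P$, where
\[
u:=\lceil5\sigma m\rceil,\qquad P:=52u,
\]
and $m$ is the largest integer with $mP\le n$. Thus $m$, $u$, and $P$ are $\Theta(\sqrt n)$. We take $n$ large enough that $u\ge2$. The {\em local time} of stage $g\in\{0,\dots,m-1\}$ is measured from $gP$. With types in local time, stage $g$ consists of:
\begin{itemize}
\item a {\em platoon} of $20u$ agents in lane 1 and another in lane 2, all of type $(0,0)$ except for the two leaders;
\item $9u$ {\em fillers} of type $(0,0)$ followed by $3u$ {\em closers} of type $(49u,49u)$, all in lane 3 if $g$ is even and in lane 4 if $g$ is odd.
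\end{itemize}
In each lane, earlier stages are ahead. The remaining $n-mP$ agents are additional closers of the last stage. A leader has one of the types
\begin{align*}
\tE&=(0,0), & \tM&=(9u,9u),\\
\tL&=(12u,12u), & \tF&=(0,9u),
\end{align*}
which stand for early, middle, late, and flexible. The {\em scenario} of a stage lists the types of its leaders in lanes 1 and 2. We draw the scenarios independently. Each of $\tE\tE,\tM\tL,\tL\tM$ has probability $3/13$, and each of $\tF\tE,\tE\tF,\tF\tL,\tL\tF$ has probability $1/13$.

A manager who knows the types can use the following {\em reference schedule}. It serves the stages in order from time $0$ and idles only for $\sigma$ at each switch. If a leader has type $\tE$, the order within the stage is its platoon, the other platoon, the fillers, and the closers. Otherwise the order is the fillers, the platoon led by $\tM$ or $\tF$, the platoon led by $\tL$, and the closers. Nobody passes before its desired time. Counting the switch into the stage, stage $g\ge1$ uses $N_g^*$ switches, where $N_g^*=3$ in the first case and $N_g^*=4$ in the second.

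Now consider any safe schedule that respects the earliest times. Call stage $g\le m-2$ {\em punctual} if the idle time in $[0,(g+1)P)$ is at most $u$. All stages before a punctual stage are punctual.

\noindent
{\bf Lemma 1.}
{\em In a punctual stage $g$, the first closer passes at a local time in $[49u,52u)$. For such a stage with $g\ge1$, let $N_g$ be the number of switches from the first closer of stage $g-1$ to the first closer of stage $g$. Then $N_g\ge3$, and in local time:

$i)$ some leader passes before $12u$;

$ii)$ if no leader passes before $3u$, then $N_g\ge4$;

$iii)$ if $N_g=3$, or if $N_g=4$ and no leader passes before $3u$, then the passing times of the two leaders differ by at least $19u$ and at most $22u$.}

{\em Proof.} See Appendix A. \hfill $\square$

For $1\le g\le m-2$, define the {\em score} of stage $g$ as $z_g:=\min\{N_g-N_g^*,1\}$ if the stage is punctual, and $z_g:=1$ otherwise. The next lemma is the only place where incentives enter. A flexible leader can claim any time that a rigid leader in its place would receive. If the manager never wastes a switch, then the other leader can exploit this: by threatening to come early, it pulls the flexible platoon forward and shortens its own wait.

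\noindent
{\bf Lemma 2.}
{\em Under every strategy-proof mechanism, $\mathbb{E}[z_g]\ge1/13$ for $1\le g\le m-2$.}

{\em Proof.} See Appendix B. \hfill $\square$

Since the traffic is saturated, wasted time is never recovered, and we obtain the following theorem.

\noindent
{\bf Theorem 1.}
{\em Let $k\ge4$ and $H>h$. There is a constant $\gamma=\gamma(h,H)>0$ such that, for all large $n$ and a suitable division of the $n$ agents among the lanes, every strategy-proof mechanism has loss at least $\gamma\sqrt n$ on some profile. The same bound holds for the expected loss of any lottery over strategy-proof mechanisms.}

{\em Proof.} See Appendix C. \hfill $\square$

\section{STRATEGY-PROOF INTERSECTION MECHANISM}\label{sec:mech}

We return to the original time unit. Let $r_i$ be the largest desired time among agent-$i$ and the agents ahead of it in its lane. Order the agents by $r_i$, then by lane index, and then by position in the lane, and denote this order by $\prec$. It agrees with the order within each lane. The {\em ideal FCFS schedule} $f$ serves the agents in this order and ignores the extra time for switching. That is, $f_i=r_i$ for the first agent, and
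\[
f_i=\max\{r_i,\ f_j+h\}
\]
if $j$ immediately precedes $i$ in $\prec$.

FCFS is manipulable because an agent's report determines its own priority. We instead let an agent's priority be determined by reports from further ahead in its lane. The result is a sequential dictatorship, a classical way to obtain strategy-proofness \cite{Satterthwaite}. To limit switching, we serve each lane in batches, as in polling \cite{Miculescu}. Put
\[
s:=\lceil H/h\rceil-1,\quad w:=s+1+\lfloor\sqrt{sn/k}\rfloor,\quad K:=4kw.
\]
The multiples of $h$ are the {\em slots}, and {\em window} $g\ge0$ consists of the $K$ slots in $[gKh,(g+1)Kh)$. Each window is filled from left to right. It is {\em closed} if at most $s$ slots follow its last occupied slot, and {\em open} otherwise. An open window makes one {\em offer} to an agent. If its last occupant is from that agent's lane, it offers the next slot. Otherwise it leaves $s$ slots blank, after its last occupant or at its start if it is empty, and offers the next slot.

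The mechanism repeats the following steps, using the reported types, until all agents are scheduled.
\begin{enumerate}
\item Among the lanes with unscheduled agents, select the lowest-indexed one in which nobody has been scheduled yet. If there is none, select the one whose last scheduled agent is first in $\prec$.
\item The next $w$ agents of that lane, or all remaining ones if there are fewer, form a {\em block}. They take turns in lane order.
\item At its turn, an agent receives the offers of all open windows that are not earlier than the window of the agent directly ahead of it, if any. Among the offers at or after its earliest time, it gets the one nearest to its desired time, with ties going to the earlier one.
\end{enumerate}

\noindent
{\bf Theorem 2.}
{\em For all $k$ and $h\le H$, this mechanism is strategy-proof. On every truthful profile, every agent-$i$ satisfies
\begin{equation}\label{eq:pointwise}
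|t_i-\theta_{d,i}|\le f_i-\theta_{d,i}+B,
\end{equation}
where $B:=h\big(11k(s+1)+14\sqrt{skn}\big)$. In particular, $B=11kh$ when $H=h$.}

{\em Proof.} See Appendix D. \hfill $\square$

The mechanism does not use $c$, and \eqref{eq:pointwise} controls several social objectives at once.

\noindent
{\bf Corollary 1.}
{\em The loss \eqref{eq:loss} of the mechanism is at most $B$ on every profile. Suppose in addition that the desired times are nondecreasing along each lane. Then:

$i)$ for every increasing convex $c$ and every safe $t^*$ with $t_i^*\ge\theta_{d,i}$ for all $i$,
\[
\sum_i c(|t_i-\theta_{d,i}|)\le\sum_i c(t^*_i-\theta_{d,i}+B);
\]

$ii)$ for every safe $t^*$, with early passing allowed,
\[
\max_i|t_i-\theta_{d,i}|\le2\max_i|t_i^*-\theta_{d,i}|+B.
\]}

{\em Proof.} A safe $t^*$ without early passing has $t_i^*\ge r_i$, and its times are at least $h$ apart. By induction on $q$, its $q$th smallest time is at least the $q$th smallest time of $f$. Hence $\sum_i f_i\le\sum_i t_i^*$, which bounds the loss.

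Now let $r_i=\theta_{d,i}$ for all $i$. For $i)$, exchange the times of two agents that $t^*$ serves against the order $\prec$. Both delays stay nonnegative, and by convexity the right-hand side does not increase. Repeating this sorts the times, after which they dominate $f$, and \eqref{eq:pointwise} applies.

For $ii)$, let $d$ be the largest deviation in $t^*$. We have $f_i=\theta_{d,j}+qh$ for some agent-$j$ that is $q\ge0$ places before $i$ in $\prec$. In $t^*$, the $q+1$ agents from $j$ to $i$ pass within $[\theta_{d,j}-d,\theta_{d,i}+d]$. Hence $f_i-\theta_{d,i}\le2d$. \hfill $\square$

Theorem 1 and Corollary 1 together give the square-root law.

\noindent
{\bf Corollary 2.}
{\em Fix $k\ge4$, $h$, and $H$. The least worst-case loss of a strategy-proof mechanism, over all divisions of $n$ agents among the lanes and all profiles, is $O(1)$ if $H=h$ and $\Theta(\sqrt n)$ if $H>h$.}

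\section{INTERSECTIONS WITH COMPATIBLE LANES}\label{sec:general}

We now allow any conflict graph on the lanes. Lane $a$ has its own integer following headway $h_a$, with $1\le h_a\le H$. If lanes $a$ and $b$ conflict, an agent of $b$ passing no earlier than an agent of $a$ must pass at least $h_{ab}$ later, where $h_a\le h_{ab}\le H$. Compatible lanes do not constrain each other. In return, we assume {\em bounded advance}: there is a known integer $A$ such that
\begin{equation}\label{eq:A}
\theta_{d,i}-\theta_{e,i}\le A\quad\text{for all } i.
\end{equation}
This holds, for example, if a speed limit bounds the time that an agent can gain on its approach.

Call a safe schedule {\em aligned} if the $j$th agent of each lane $a$ passes at a time congruent to $jh_a$ modulo $2A+1$. The times available to one agent are then far apart, while a platoon can still pass at full rate. Rank the aligned schedules by $\sum_i t_i$, with ties broken lexicographically. The mechanism outputs the first aligned schedule that respects the reported earliest times. Optimizing with consistent tie-breaking over reported feasibility constraints is a known device \cite{Dughmi}. Alignment makes it applicable to agents that may prefer a later time.

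\noindent
{\bf Theorem 3.}
{\em Assume \eqref{eq:A}, and let $\beta:=k(2A+1+H)+H$. The mechanism is group strategy-proof: any joint misreport that changes the schedule strictly hurts one of the misreporting agents. On a truthful profile, for every safe $t^*$ that respects the earliest times,
\begin{equation}\label{eq:general}
\sum_i|t_i-\theta_{d,i}|\le\sum_i|t_i^*-\theta_{d,i}|+n\big(5\beta+4\sqrt{\beta Hn}\big).
\end{equation}
If $t^*$, which may be real-valued, remains safe when all headways are multiplied by $1+\epsilon$ for some $\epsilon>0$, then the last term can be replaced by $n(3\beta+2\beta/\epsilon)$.}

{\em Proof.} See Appendix E. \hfill $\square$

\noindent
{\bf Remark 3.} {\em Here $t^*$ may use early passing, which \eqref{eq:A} makes compatible with Remark 1. The mechanism does not depend on $\epsilon$. Thus, against schedules that leave any fixed fraction of the capacity unused, its excess deviation per agent is bounded independently of $n$.}

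\section{CONCLUSION}\label{sec:conc}

For a fixed intersection of at least four mutually conflicting lanes with common headways, we have determined the order of the delay caused by strategy-proofness without payments. Relative to the best schedule without early passing, it is bounded per agent if switching takes no extra time, and it grows as $\sqrt n$ otherwise. Under bounded advance, an $O(\sqrt n)$ guarantee holds for every conflict graph.

The lower bound uses four lanes, slow leaders ahead of faster agents, and an advance of order $\sqrt n$. It therefore does not settle the cases of two or three lanes, or the best rate for constant $A$. It also does not cover mechanisms that are truthful only in expectation. Whether a loss of $o(n)$ is attainable for every conflict graph without a bound on the advance remains open.

\appendices
\section{}

\subsection{Proof of Lemma 1}

We use two checkpoints, $x=gP$ and $x=gP+49u$. At the first, the agents of earlier stages are {\em due}. At the second, the platoons and fillers of stage $g$ are due as well. In both cases exactly $x$ agents are due, and no other agent can pass before $x$. Since $[0,x)$ contains at most $u$ idle time, at least $x-u$ agents pass before $x$. Hence {\em at most $u$ due agents pass at or after $x$}.

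Consider an interval $[x,x+T)$ that ends by $(g+1)P$. It contains at most $u$ idle time, and an agent that passed before $x$ occupies less than one unit of it. So at least $T-u-1$ agents pass in it. As $u\ge2$,
\begin{equation}\label{eq:fresh}
\text{more than $T-3u$ of these agents are not due at $x$.}
\end{equation}
They belong to stage $g$, because later stages cannot pass before $(g+1)P$. From now on, times are local.

Apply \eqref{eq:fresh} at the second checkpoint with $T=3u$. Some closer passes in $[49u,52u)$, and so does the first closer. For $g\ge1$, let $S$ be the sequence of passages from the first closer of stage $g-1$ to that of stage $g$. It contains every passage in $[0,49u)$. At least $19u$ agents of each platoon, including its leader, pass in this interval. Hence $S$ visits all four lanes, and $N_g\ge3$.

$i)$ Apply \eqref{eq:fresh} at the first checkpoint with $T=12u$. More than $9u$ agents of the stage pass before $12u$. None is a closer and at most $9u$ are fillers, so one of the platoons has started.

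$ii)$ Apply \eqref{eq:fresh} at the first checkpoint with $T=3u$. If no leader passes before $3u$, then a filler does. Thus $S$ visits, in this order, the lane of the previous closers, the lane of the fillers, both platoon lanes, and the lane of the fillers again. This takes at least four switches.

$iii)$ In both cases, $S$ has no switches beyond those just identified. So lanes 1 and 2 are each visited once, one directly after the other. From the first leader up to, but excluding, the second leader, the passing agents are between $19u$ and $20u$ members of the first platoon and at most $u$ agents of earlier stages. The idle time between the leaders is at most $u$. The difference of their times therefore lies in $[19u,22u]$.

\subsection{Proof of Lemma 2}

Fix the scenarios of all other stages, and write $z(\cdot)$ for the score of stage $g$ as a function of its own scenario. It suffices to show that
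\begin{multline}\label{eq:weights}
3\big(z(\tE\tE)+z(\tM\tL)+z(\tL\tM)\big)\\
+z(\tF\tE)+z(\tE\tF)+z(\tF\tL)+z(\tL\tF)\ge1.
\end{multline}
Scores lie in $\{-1,0,1\}$, and a score below $1$ implies that the stage is punctual. A score of $-1$ requires $N_g^*=4$ and $N_g=3$. By Lemma 1-$ii)$, a leader then passes before $3u$, which is possible only in $\tF\tL$ and $\tL\tF$. So \eqref{eq:weights} holds if one of $\tE\tE,\tM\tL,\tL\tM$ has score $1$. Assume from now on that these three scores are $0$.

In $\tM\tL$, some leader passes before $12u$ by Lemma 1-$i)$. This must be the leader in lane 1, and its time is in $[9u,12u)$. In $\tF\tL$, the flexible leader can obtain the same time by reporting $\tM$. Its truthful deviation is therefore below $3u$, that is,
\begin{equation}\label{eq:FL}
\text{in $\tF\tL$, the leader in lane 1 passes in $(6u,12u)$.}
\end{equation}
Thus no leader passes before $3u$, and $z(\tF\tL)\ge0$. In the same way, $z(\tL\tF)\ge0$. All seven scores are now nonnegative, and it remains to rule out that all of them vanish.

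Suppose that they do. In $\tE\tE$ we have $N_g=3$, so some leader passes before $3u$. The argument below is symmetric in the two lanes, so let it be the leader in lane 1.

In $\tF\tE$, the flexible leader can report $\tE$ and deviate by at most $9u$. When truthful, it therefore passes by $18u$. Since $N_g=3$, Lemma 1-$iii)$ shows that it is the first of the two leaders, and Lemma 1-$ii)$ shows that it passes before $3u$. By Lemma 1-$iii)$ again, the leader in lane 2 passes in $[19u,25u)$.

In $\tF\tL$ we have $N_g=4$. By \eqref{eq:FL} and Lemma 1-$iii)$, the leader in lane 2 passes after $25u$. Its type is $\tL=(12u,12u)$. By reporting $\tE$, it obtains a time in $[19u,25u)$, which is feasible and strictly closer to $12u$. This contradicts strategy-proofness.

\subsection{Proof of Theorem 1}

Let $t_{(0)}<\dots<t_{(n-1)}$ be the passing times under the mechanism, and let $t^*_{(q)}$ be the sorted times of the reference schedule. In either schedule, the time of rank $q$ equals $q$ plus the idle time before it. The reference schedule is feasible in \eqref{eq:D}, so $n$ times the loss is at least $\sum_q(t_{(q)}-t^*_{(q)})$.

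Fix $0\le g\le m-2$. Under the mechanism, the idle time in $[0,(g+1)P)$ is at least
\[
\sigma\sum_{j=1}^g(N_j^*+z_j).
\]
Indeed, if stage $g$ is punctual, this interval contains $N_1+\dots+N_g$ distinct switches, and $N_j\ge N_j^*+z_j$. Otherwise the idle time exceeds $u\ge5\sigma m$, while $N_j^*+z_j\le5$.

Let $q$ be a rank that the reference schedule gives to stage $g+1$. Then $t_{(q)}\ge q\ge(g+1)P$, so all the idle time above precedes $t_{(q)}$. The reference idle time before $t^*_{(q)}$ is at most $\sigma(8+\sum_{j=1}^gN_j^*)$, where the $8$ accounts for stages $0$ and $g+1$. By Lemma 2,
\[
\mathbb{E}\big[t_{(q)}-t^*_{(q)}\big]\ge\sigma\Big(\frac g{13}-8\Big).
\]
For the ranks of stage $0$, the difference is at least $-8\sigma$. Every stage has at least $P$ ranks, so the expected loss is at least
\[
\frac{\sigma P(m-1)(m-2)}{26n}-8\sigma=\Omega(\sqrt n).
\]
The distribution of profiles does not depend on the mechanism. Hence, as in \cite{Yao}, the bound survives averaging over a lottery of mechanisms, and some profile attains it.

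\subsection{Proof of Theorem 2}

Empty windows are open, so every agent has an acceptable offer. Lane order is preserved by Step 3. Two consecutive agents from different lanes have at least $s$ blank slots between them, also across windows, and $(s+1)h\ge H$. So the schedule is safe. The moment of an agent's turn and the offers it receives depend only on the reports of agents scheduled before it. A truthful report gives it the best of these offers. So the mechanism is strategy-proof.

Let $\rho_i:=\lfloor r_i/(Kh)\rfloor$, and let $\phi_i$ be the first window after $\rho_i$ that is open at the turn of agent-$i$. Closed windows never reopen, so $\phi_i$ is nondecreasing along each lane. By induction along the lane, agent-$i$ receives the offer of window $\phi_i$ and is placed in a window no later than $\phi_i$. Indeed, the agent ahead is placed no later than $\phi_i$, and this offer comes after $\theta_{d,i}$ and beats all later ones. In particular,
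\begin{equation}\label{eq:fallback}
|t_i-\theta_{d,i}|\le(\phi_i+1)Kh-\theta_{d,i}.
\end{equation}

Consider the moment just before the turn of agent-$i$. Let $g\in\{0,\dots,\phi_i\}$ be smallest such that the windows $g,\dots,\phi_i-1$ are all closed. Put $\ell:=\phi_i-g$, and let $V$ be the set of agents in these $\ell$ windows. We first show that $|V|$ is nearly $\ell K$, and then that nearly all of $V$ delays agent-$i$ in $f$ too.

A {\em run} is a maximal sequence of consecutive occupants of one window from one lane. Agents of the same block in the same window lie in one run. The $\nu_a$ agents of $V$ from lane $a$ are consecutive in that lane, so they meet at most $\nu_a/w+2$ blocks. Both the block and the window are monotone along the lane, so these agents form at most $\nu_a/w+\ell+1$ runs. Each run is preceded by $s$ blank slots, and each closed window ends with at most $s$ unused slots. Using $k+1\le K/(2w)$, we get
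\begin{align}
\ell K&\le|V|+s\big(n/w+k(\ell+1)+\ell\big)\nonumber\\
&\le|V|+\frac{sn}w+sk+\frac s{2w}\,\ell K.\label{eq:pack}
\end{align}
Since $s\le w$ and $|V|\le n$, this gives $\ell K\le4n+2sk$. Substituting this into the last term of \eqref{eq:pack} yields
\begin{equation}\label{eq:V}
\ell K\le|V|+3sn/w+2kw.
\end{equation}

Next, every $j\in V\cup\{i\}$ has $\rho_j\ge g-1$. This is clear if $g=0$. Otherwise window $g-1$ has been open at every turn so far, so $\rho_j<g-1$ would give $\phi_j\le g-1$, whereas $\phi_j\ge g$.

Moreover, all but at most $kw$ agents of $V$ precede $i$ in $\prec$. Those from the lane of $i$ all do. For another lane, consider the last time it was selected in Step 1. The lane of $i$ was also a candidate then. So either the selected lane had no scheduled agent, or its last scheduled agent preceded an agent ahead of $i$. In both cases, only the block formed at that time can contain agents of that lane that are in $V$ and follow $i$ in $\prec$.

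Thus agent-$i$ and at least $|V|-kw$ agents before it in $\prec$ all have ideal times at least $(g-1)Kh$. Therefore
\[
f_i/h\ge(g-1)K+|V|-kw.
\]
Together with \eqref{eq:V} and $K=4kw$, this gives
\begin{align*}
(\phi_i+1)K&=(g-1)K+\ell K+2K\\
&\le f_i/h+11kw+3sn/w.
\end{align*}
Finally, $\sqrt{sn/k}\le w\le s+1+\sqrt{sn/k}$, so the last two terms sum to at most $B/h$. Now \eqref{eq:pointwise} follows from \eqref{eq:fallback}.

\subsection{Proof of Theorem 3}

The mechanism is well defined: serving the agents one at a time and far apart gives an aligned schedule that respects any reports, and only finitely many schedules rank before it. By \eqref{eq:A}, every time $\tau\ge\theta_{e,i}$ satisfies
\begin{equation}\label{eq:abs}
|\tau-\theta_{d,i}|\le\tau-\theta_{d,i}+2A.
\end{equation}

{\em Incentives.} Fix the reports outside a group. Let $t$ be the schedule when the group is truthful, and let $t'\ne t$ be the schedule when it misreports. If $t_i'<\theta_{e,i}$ for a misreporting agent, that agent is strictly hurt. Otherwise $t'$ was a candidate under the truthful reports, so $t$ ranks before $t'$. Then $t$ must violate the false earliest time of some misreporting agent-$i$, which implies $t_i'>t_i$. By alignment and \eqref{eq:abs},
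\[
t_i'-\theta_{d,i}\ge t_i-\theta_{d,i}+2A+1>|t_i-\theta_{d,i}|,
\]
so agent-$i$ is strictly hurt.

{\em Performance.} We construct an aligned schedule $\tilde t$ with $t_i^*\le\tilde t_i\le t_i^*+C$ for all $i$. Since $\sum_it_i\le\sum_i\tilde t_i$, \eqref{eq:abs} then gives
\begin{equation}\label{eq:reduce}
\sum_i|t_i-\theta_{d,i}|\le\sum_i|t_i^*-\theta_{d,i}|+n(C+2A).
\end{equation}

Fix a positive integer $T$. Let {\em batch} $g$ consist of the $n_g$ agents with $t_i^*\in[gT,(g+1)T)$, and suppose that $x_a$ of them are in lane $a$. Give each agent of the batch the interval $[t_i^*,t_i^*+h_a)$, where $a$ is its lane. Intervals from the same lane or from conflicting lanes are disjoint. For each nonempty set $I$ of mutually compatible lanes, let $\lambda_I$ be the length of time covered by exactly the lanes in $I$. Then
\begin{equation}\label{eq:lambda}
\sum_{I\ni a}\lambda_I=h_ax_a\ \ \forall a,\qquad\sum_I\lambda_I\le\min\{T+H,\ Hn_g\}.
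\end{equation}
Replace $\lambda$ by a basic solution that minimizes $\sum_I\lambda_I$ subject to $\lambda\ge0$ and these $k$ equations. Then \eqref{eq:lambda} still holds, and at most $k$ weights are positive.

For each positive $\lambda_I$, run a phase of length $\lceil\lambda_I\rceil+2A+H$. In this phase, each lane $a\in I$ waits at most $2A$ for an aligned time of its next agent. It then sends $\lceil\lambda_I/h_a\rceil$ agents of the batch, or all that remain, at headway $h_a$. All these times are aligned, and they lie at least $H$ before the end of the phase. By \eqref{eq:lambda}, the phases serve the whole batch, and their total length satisfies
\begin{equation}\label{eq:length}
L_g\le\sum_I\lambda_I+\beta-H\le\min\{T,Hn_g\}+\beta.
\end{equation}

Start batch $g$ at time $(g+1)T$ or at the end of batch $g-1$, whichever is later. The resulting schedule $\tilde t$ is safe and aligned, and $\tilde t_i\ge t_i^*$. By induction, batch $g$ ends by $(g+2)T+\sum_{j\le g}\max\{L_j-T,0\}$. So we may take
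\[
C=2T+\sum_j\max\{L_j-T,0\}.
\]

Let $T=2\beta+\lceil\sqrt{\beta Hn}\rceil$. By \eqref{eq:length}, a batch with $L_j>T$ has more than $T/(2H)$ agents, and $L_j-T\le\beta$. Hence
\[
C\le2T+2\beta Hn/T\le4\beta+2+4\sqrt{\beta Hn}.
\]
As $2A+2\le\beta$, \eqref{eq:reduce} gives \eqref{eq:general}.

If $t^*$ is safe for the headways multiplied by $1+\epsilon$, use intervals of length $(1+\epsilon)h_a$ and divide the resulting weights by $1+\epsilon$. The equations in \eqref{eq:lambda} are unchanged, and $\sum_I\lambda_I\le T/(1+\epsilon)+H$. Hence $L_g\le T/(1+\epsilon)+\beta$, which is at most $T$ for $T=\lceil\beta(1+1/\epsilon)\rceil$. Then $C=2T$ and $C+2A\le3\beta+2\beta/\epsilon$.

\end{document}
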